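\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Coordinate-wise Information Region of a Boolean Function:\\ OR Functions Are Optimal in High Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Javanmard and Woodruff bounded the sum of the mutual informations $I(b(X);Y_i)$ between a Boolean function and its noisy input coordinates. We ask which \emph{vectors} $(I(b(X);Y_i))_{i\le n}$ can occur when the independent inputs have arbitrary distributions and each is resampled with probability $1-\rho$. We answer this completely in the high noise regime. If $\rho$ is below an absolute constant, then for every $n$, every product space and every Boolean function of any bias, an OR of $n$ independent bits gives at least as much information to every coordinate. If the function also has small mean, the OR can be chosen with the same mean. This yields a sharp level-1 inequality for functions of small mean on arbitrary product spaces. We also prove that OR functions are exactly optimal in the low noise regime, provided the mean is bounded away from $0$ and $1$ and each coordinate receives sufficiently little information.
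\end{abstract}

\section{Introduction}

Let $X$ be uniform on the hypercube, and let $Y$ be obtained by flipping each bit independently with probability $\alpha$. Courtade and Kumar~\cite{CK} conjectured that a dictatorship maximizes $I(b(X);Y)$ over Boolean functions $b$. Samorodnitsky~\cite{Sam} proved this for high noise, and several proofs for all noise levels appeared in 2026~\cite{Chen,KT,MB,KS}. Our starting point is the coordinate-wise form of the bound. Throughout, information is measured in nats and $h$ is the binary entropy.

\begin{theorem}[Javanmard and Woodruff~\cite{JW}; balanced case in~\cite{CK}]\label{thm:JW}
Every Boolean function $b$ on the uniform hypercube satisfies $\sum_i I(b(X);Y_i)\le \ln 2-h(\alpha)$.
\end{theorem}

A dictatorship attains this bound by giving everything to one coordinate. Neither the theorem nor the full conjecture identifies the best function when several coordinates must each receive a prescribed share. We study this question, treating the input distributions as part of the design.

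Let $X_1,\dots,X_n$ be independent random variables with arbitrary distributions. Let $B\in\{0,1\}$ be a possibly randomized function of them, with mean $p\in(0,1)$. Independently for each $i$, let $Y_i=X_i$ with probability $\rho\in(0,1]$, and otherwise let $Y_i$ be a fresh copy of $X_i$. For uniform bits this is the channel above, with $\rho=1-2\alpha$. We say that $B$ is \emph{dominated by an OR} if there are independent bits $X'_1,\dots,X'_n$, with noisy versions $Y'_i$, such that
\[
I(B;Y_i)\le I(X'_1\vee\dots\vee X'_n;\,Y'_i)\qquad\text{for every } i .
\]
The domination is \emph{strict} if all $n$ inequalities are strict. The bits may have different biases, so dictatorships count as ORs.

\begin{conjecture}\label{conj}
For every $\rho$, every $B$ of mean $p$ is dominated by an OR of mean $p$ or $1-p$.
\end{conjecture}

The closest earlier work concerns $\rho=1$. He, Sandomirskiy and Tamuz~\cite{HST} study independent signals about a common state. They describe the Blackwell-optimal pairs of signals about a bit, and show that $\sum_i I(B;X_i)<h(p)$ once two signals are informative. In group testing and fingerprinting, $I(B;X_1)$ has been computed for particular symmetric functions~\cite{Laa,SC}. For large $n$ it is about $(\ln 2)^2/n$ for a balanced OR and $1/(\pi n)$ for majority.

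\subsection{Our Contributions}

Write $\bar x=1-x$, let $d(\cdot\|\cdot)$ be the binary relative entropy, and put
\begin{equation}\label{eq:N}
\Phi(v)=d\big(p+\rho(v-p)\,\|\,p\big),\qquad
N_p(t)=(1-e^{-t})\,\Phi(1)+e^{-t}\,\Phi(1-\bar p e^{t}).
\end{equation}
An OR with $\prob(X'_i=0)=e^{-t_i}$ has mean $p$ when $\sum_i t_i=\ln(1/\bar p)$. It then gives information $N_p(t_i)$ to coordinate $i$.

\subsubsection{The Complete Region in High Noise}

Our main result places no restriction on the dimension, the input distributions, the bias or the shares.

\begin{theorem}[High Noise Region]\label{thm:high}
There is an absolute constant $c>0$ such that for $\rho\le c$, every $B$ is dominated by an OR. Consequently, for $\rho\le c$ the attainable vectors $(I(B;Y_i))_{i\le n}$ are exactly the vectors
\[
\big(N_q(t_1),\dots,N_q(t_n)\big),\qquad q\in(0,1),\quad t_i\ge0,\quad \sum_i t_i\le\ln(1/\bar q).
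\]
\end{theorem}

The mean $q$ of the dominating OR may differ from $p$. For small $p$ we can preserve the mean and identify the extremal functions. Call $B$ an \emph{OR of events} if it is almost surely the indicator of a union $\bigcup_i A_i$, where $A_i$ is determined by $X_i$.

\begin{theorem}[Fixed Small Mean]\label{thm:small}
There is an absolute constant $c>0$ such that if $\rho\le c$ and $p\le c$, then $B$ is either an OR of events or strictly dominated by an OR of mean $p$.
\end{theorem}

The ratio $\rho/p$ is unrestricted here, so the information need not be close to its quadratic approximation. In the quadratic limit we obtain a bound on the level-1 weights $W_i=\Var(\E[B\mid X_i])$.

\begin{corollary}[Sharp Level-1 Inequality]\label{cor:level1}
If $p\le c$, with $c$ as in Theorem~\ref{thm:small}, then $\prod_i(1+W_i/\bar p^{\,2})\le 1/\bar p$. Equality holds for every OR of events.
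\end{corollary}

The case $n=2$ is related to the Ahlswede--Katona theorem on sums of squared degrees~\cite{AK}. OR functions also appear, as approximate extremizers of the level-1 weight, in Filmus's biased version~\cite{Fil} of the Friedgut--Kalai--Naor (FKN) theorem~\cite{FKN}.

\subsubsection{Exact Optimality in Low Noise}

At the other end of the noise range, we prove Conjecture~\ref{conj} for small shares.

\begin{theorem}[Low Noise, Small Shares]\label{thm:low}
For every $p_0>0$ there is $c>0$ with the following property. Suppose that $p\in[p_0,1-p_0]$, $\rho\ge1-c$ and $\max_i I(B;Y_i)\le c$. Then either $B$ or $1-B$ is an OR of events, or $B$ is strictly dominated by an OR of mean $p$ or $1-p$.
\end{theorem}

\begin{corollary}[Equal Shares]\label{cor:equal}
There is an absolute constant $c>0$ such that
\[
\max_{X,B}\ \min_{i\le n} I(B;Y_i)=\max_q N_q\Big(\frac1n\ln\frac1{\bar q}\Big)
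\]
for every $n$ when $\rho\le c$, and for every $n\ge1/c$ when $\rho\ge1-c$.
\end{corollary}

Our proofs use compactness, and we do not compute the constants. Conjecture~\ref{conj} remains open in general, in particular at intermediate noise levels.

\subsection{Organization}
Section~\ref{sec:compare} sets up a comparison between $B$ and a nearby OR. Section~\ref{sec:high} proves the high noise results and Section~\ref{sec:low} the low noise results. Section~\ref{sec:app} discusses applications. The lemmas are proved in the appendix.

\section{Comparison with a Nearby OR}\label{sec:compare}

Let $f_i=\E[B\mid X_i]$ and $I_i=I(B;Y_i)$. Since $\prob(B=1\mid Y_i=y)=p+\rho(f_i(y)-p)$, we have $I_i=\E\Phi(f_i)$. Bessel's inequality and the superadditivity of relative entropy with respect to a product measure give the standard bounds
\begin{equation}\label{eq:basic}
\sum_i W_i\le p\bar p,\qquad \sum_i\E\Big[f_i\ln\frac{f_i}p\Big]\le p\ln\frac1p,\qquad \sum_i I(B;X_i)\le h(p).
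\end{equation}

Put $D(v,m)=\Phi(v)-\Phi(m)-\Phi'(m)(v-m)$ and $N=N_p$. We use~\eqref{eq:N} wherever it is defined, which for $\rho<1$ includes some negative $v$. Differentiation gives
\begin{equation}\label{eq:Nprime}
N'(t)=e^{-t}D(1,\,1-\bar pe^t)>0 .
\end{equation}
By convexity, $0\le I_i\le p\Phi(1)+\bar p\Phi(0)=N(\ln(1/\bar p))$. Hence $I_i=N(t_i)$ for a unique $t_i\in[0,\ln(1/\bar p)]$. Define the \emph{excess}
\[
F=\sum_i t_i-\ln(1/\bar p).
\]
If $F\le0$, then $B$ is dominated by an OR of mean $p$, and strictly so if $F<0$. Multiplying $\Phi$, and with it $D$, $N$ and $I_i$, by a positive constant does not change $F$.

Given thresholds $\theta_i\in[p,1)$, we compare $B$ with the indicator of $A=\bigcup_iA_i$, where $A_i=\{f_i>\theta_i\}$. Set
\begin{gather*}
\pi_i=\prob(A_i),\qquad \tau_i=\ln(1/\bar\pi_i),\qquad m_i=\E[f_i\mid A_i^c]\le p,\\
\Delta_i=(f_i-m_i)\one_{A_i^c},\qquad P_i=\E[D(f_i,m_i);A_i^c],\qquad P=\sum_iP_i .
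\end{gather*}
The two kinds of disagreement are measured by
\[
a_i=\prob(B=0,A_i),\qquad a=\sum_i a_i,\qquad \beta=\prob(B=1,A^c).
\]
If $a+\beta=0$, then $B$ is an OR of events.

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that $\Phi$ is defined at each point $1-\bar pe^{\tau_i}$, and let $M_i=(\Phi(1)-\Phi(\theta_i))/(1-\theta_i)$.
\begin{enumerate}
\item $I_i\le N(\tau_i)-M_ia_i+P_i$.
\item If $\bar p$ is bounded below and $a+\beta$ is small, then $\sum_i\tau_i\le\ln(1/\bar p)+(a-\beta)/\bar p+O((a+\beta)^2)$.
\item Let $z_i$ be bounded functions of $X_i$ with $\E[z_i\mid\one_{A_i}]=0$, and let $Z=\sum_i z_i$. Then
\[
\sum_i\E[f_iz_i]=\E[Z;B=1,A^c]+\E[-Z;B=0,A].
\]
If $z_j$ vanishes on $A_j$, then also $\E[Z^2;A_j]\le\pi_j\E Z^2$.
\end{enumerate}
\end{lemma}

We use part 3 to bound $P$ in terms of $a$ and $\beta$. The error terms are controlled by two Lindeberg-type estimates. Write $\mathsf e(x)=e^x-1-x$.

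\begin{lemma}[Tail Bounds]\label{lem:tail}
Let $z_i$ be independent, bounded and centered, with sum $Z$.
\begin{enumerate}
\item If $0<\gamma\le T$, all $z_i\le T-\gamma$, and $\Sigma:=\sum_i\E\,\mathsf e(z_i)\le1$, then $\E(Z-T)_+\le C_\gamma e^{-T}\Sigma^2$. The constant $C_\gamma$ depends only on a lower bound for $\gamma$.
\item If $g\in C^4(\mathbb R)$ and $g(0)=0$, then $\E g(Z)\le\sum_i\E g(z_i)+\frac18\|g^{(4)}\|_\infty(\E Z^2)^2$.
\end{enumerate}
\end{lemma}

Each theorem is proved by considering a sequence of counterexamples, whose index we suppress. All asymptotic notation refers to this sequence and is uniform in $n$ and $i$.

\section{Optimality of OR in the High Noise Regime}\label{sec:high}

\subsection{Proof of Theorem~\ref{thm:small}}

Suppose that $\eta:=p+\rho\to0$, that $F\ge0$, and that $B$ is not an OR of events. Put $K=1+\rho/p$, so that $Kp=\eta$, and multiply $\Phi$ by $Kp/\rho^2$.

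\bigskip\noindent\textbf{Step 1: The Scale of the Problem.}
For $v\in[-7p,1]$,
\[
\Phi''(v)=\frac{K}{1+(K-1)(v-p)}+\frac{\eta}{\bar p-\rho(v-p)}\asymp\frac{K}{1+Kv_+}.
\]
Integrating from $p$ gives $\Phi'(v)=\ln(1+Kv)+O(1)$ on $[0,1]$. On $[-7p,p]$ it gives $\Phi'=O(\eta)$ and $\Phi=O(\eta p)$. Let $G=\Phi(1)$ and $\gamma=G-2\Phi(1/2)$. Since $\gamma+\Phi(0)=\int_0^1\min(v,\bar v)\Phi''(v)\,dv$, we obtain
\[
G=\ln K+O(1),\qquad G\ge\gamma\asymp1,\qquad pG=O(\eta).
\]
By~\eqref{eq:Nprime}, $N'=G+O(\eta)$ on $[0,6p]$.

Take all $\theta_i=1/2$, so that $M_i=G+\gamma$. Chebyshev's inequality and~\eqref{eq:basic} give $\sum_i\pi_i\le5p$. Hence $t_i,\tau_i\le6p$ and $a+\beta=O(p)$. Lemma~\ref{lem:compare} and the mean value theorem yield
\begin{equation}\label{eq:smallF}
GF\le\big(1+O(\eta/G)\big)P-\gamma a-G\beta+O(\eta)(a+\beta).
\end{equation}

\bigskip\noindent\textbf{Step 2: The Remaining Fluctuations Are Small.}
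Let $\omega(x)=x\min(Kx,1)\ge0$ and $S=\sum_i\E\omega(\Delta_i)$. We claim that $KS\to0$. Consider
\[
\Xi(v)=\rho\Big(v\ln\frac vp-v+p\Big)+\rho^2(v-p)^2-d\big(p+\rho(v-p)\|p\big).
\]
This function vanishes at $p$ together with its derivative, and on $(0,1]$,
\[
\Xi''(v)\ge\frac\rho v-\frac{\rho^2}{\bar\rho p+\rho v}=\frac{\rho\bar\rho p}{v(\bar\rho p+\rho v)}.
\]
Thus $\Xi$ is convex and nonnegative, and $\Xi''\gtrsim\rho K$ for $v\le2/K$. Expanding at $m_i\le1/K$ on the event $A_i^c$ gives $\E\Xi(f_i)\gtrsim\rho\,\E\omega(\Delta_i)$.

The subtracted term in $\Xi$ equals $\rho(1-1/K)\Phi(v)$. Also, $F\ge0$ implies $\sum_iI_i\ge p(G-O(\eta))$. Summing over $i$ and using~\eqref{eq:basic}, we get
\[
S\lesssim p\ln\frac1p+\rho p-\Big(1-\frac1K\Big)p\,\big(\ln K-O(1)\big)\le p\Big(\ln\frac1\eta+O(1)\Big).
\]
Therefore $KS=O(\eta\ln(1/\eta))\to0$.

\bigskip\noindent\textbf{Step 3: Bounding $P$.}
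On $A_i^c$ define
\[
\zeta_i=\frac{D(f_i,m_i)}{\Delta_i}+\frac\gamma4\min(K\Delta_i,1),
\]
with $\zeta_i=0$ when $\Delta_i=0$. Let $\mu_i=\E[\zeta_i\mid A_i^c]$ and $z_i=(\zeta_i-\mu_i)\one_{A_i^c}$. Then $\sum_i\E[f_iz_i]=P+\gamma S/4$.

We have $|\zeta_i|\lesssim K|\Delta_i|$, $\Delta_i\ge-p$ and $\E|\Delta_i|\le2p$. So $\zeta_i\ge-O(\eta)$ and $\mu_i=O(\eta)$. The quotient $D(v,m_i)/(v-m_i)$ increases in $v$ and equals $G-\gamma+O(\eta)$ at $v=1/2$. Hence, eventually,
\[
-1\le z_i\le G-\gamma/2 .
\]

Next, $\mathsf e(\zeta_i)\lesssim K\omega(\Delta_i)$. When $K\Delta_i\le1$, this follows from $|\zeta_i|\lesssim K|\Delta_i|\le 1$. When $K\Delta_i>1$, it follows from $\zeta_i\le\Phi'(f_i)+O(1)\le\ln(K\Delta_i)+O(1)$. Centering costs little, since $\E[\mathsf e(z_i)\mid A_i^c]\le e^{-\mu_i}\E[\mathsf e(\zeta_i)\mid A_i^c]$. Therefore
\[
\E Z^2\lesssim\sum_i\E\,\mathsf e(z_i)\lesssim KS\to0 .
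\]

Apply Lemma~\ref{lem:tail}(1) with $T=G-\gamma/4$, for which $e^{-T}=O(1/K)$. It gives
\[
\E[Z;B=1,A^c]\le(G-\gamma/4)\beta+O(KS^2).
\]
The inequality $-Z\le\gamma/2+Z^2/(2\gamma)$ and Lemma~\ref{lem:compare}(3) give
\[
\E[-Z;B=0,A]\le\gamma a/2+O(pKS).
\]
Both error terms are $o(S)$, so the term $\gamma S/4$ absorbs them. Thus $P\le(G-\gamma/4)\beta+\gamma a/2$. Now~\eqref{eq:smallF} gives $GF\le-(\gamma/4-o(1))(a+\beta)<0$, a contradiction. \qed

\medskip
To deduce Corollary~\ref{cor:level1}, fix $B$ and let $\rho\to0$. After multiplication by $2p\bar p/\rho^2$, we have $I_i\to W_i$ and $N(t)\to\bar p^{\,2}(e^t-1)$. So $t_i\to\ln(1+W_i/\bar p^{\,2})$, and the inequality $F\le0$ passes to the limit. For an OR of events, $F=0$ at every $\rho$.

\subsection{Proof of Theorem~\ref{thm:high}}

Every vector in the statement is attained by an OR of $n+1$ bits, where the last bit is internal randomness of $B$. So it suffices to prove domination.

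Suppose that $\rho\to0$ and that $B$ is not dominated by any OR. Replacing $B$ by $1-B$ does not change the $I_i$, so we may assume $\delta:=1/2-p\ge0$. By Theorem~\ref{thm:small}, $p$ is bounded away from zero. Taylor's formula gives
\begin{equation}\label{eq:smooth}
\frac{2p\bar p}{\rho^2}\,\Phi(v)=(v-p)^2\big(1+\rho\,k(v,p,\rho)\big),
\end{equation}
where $k$ is smooth up to $\rho=0$ and $k(0,\frac12,\rho)=k(1,\frac12,\rho)$.

\bigskip\noindent\textbf{Step 1: Reduction to Near-Dictatorships.}
For fixed $q$, we have $2N_q'(t)/\rho^2\to(\bar q/q)e^t$ uniformly on $[0,\ln(1/\bar q)]$. Hence ORs of mean $q$ dominate every vector whose sum is at most $(\bar q-o(1))\rho^2/2$. Since $q$ can be arbitrarily small, \eqref{eq:smooth} and~\eqref{eq:basic} force $\sum_iW_i=p\bar p-o(1)$.

Let $W_1$ be the largest weight and put $\eps=p\bar p-W_1=\E[f_1\bar f_1]$. Then $\eps\to0$. This is the FKN theorem for product spaces~\cite{JOW}, and the qualitative form we need has a short proof. If $\eps$ stayed bounded below along a subsequence, we could split the coordinates into two groups with total weights bounded below. The conditional expectations of $B-p$ given the two groups are independent and bounded, and their sum is $o(1)$-close to $B-p$ in $L^2$. A weak limit would give two independent nonconstant random variables whose sum takes only two values, which is impossible.

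Finally, $\eps>0$, since otherwise $B$ is a function of $X_1$ and hence an OR of events.

\bigskip\noindent\textbf{Step 2: The Excess of a Near-Dictatorship.}
In Steps 2 and 3, rescale $\Phi$ as in~\eqref{eq:smooth}. Take $\theta_1=1/2$, and $\theta_i=p+\bar p/2$ for $i\ge2$. For the first coordinate only, redefine $\Delta_1=f_1-\E[f_1\mid\one_{A_1}]$. Put $S=\sum_i\E\Delta_i^2$ and $a_*=\sum_{i\ge2}a_i$.

We have $\prob(B\ne\one_{A_1})\le2\eps$ and $\sum_{i\ge2}W_i\le\eps$. So $a$, $\beta$, $S$, $|\pi_1-p|$ and $\sum_{i\ge2}\pi_i$ are all $O(\eps)$. Moreover $t_1,\tau_1=\ln(1/\bar p)+O(\eps)$, while $t_i,\tau_i=O(\eps)$ and $m_i=p+O(\eps)$ for $i\ge2$.

Expanding $\Phi(f_1)$ at its conditional means on $A_1$ and $A_1^c$ gives
\[
I_1=N(\tau_1)-\big(\Phi'(1)-\Phi'(0)+O(\eps)\big)a_1+(1+o(1))\E\Delta_1^2 .
\]
Here $\Phi'(1)-\Phi'(0)=D(1,0)+D(0,1)$. We have $D(1,0)\to1$, and symmetry at $p=1/2$ gives $D(0,1)/D(1,0)=1+O(\rho\delta)$. Also $N'(\ln(1/\bar p))=\bar pD(1,0)$ and $N'(0)=\Phi(1)$, and $\bar pM_i/\Phi(1)\to3/2$ for $i\ge2$. Combining these facts with Lemma~\ref{lem:compare}, we obtain
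\begin{equation}\label{eq:dictF}
\bar pF\le Q-\big(1-O(\rho\delta+\eps)\big)a_1-\big(\tfrac12-o(1)\big)a_*-(1-o(1))\beta,
\end{equation}
where
\[
Q=(1+o(1))\E\Delta_1^2+(1+O(\eps))\frac{\bar p}{\Phi(1)}\sum_{i\ge2}P_i .
\]

\bigskip\noindent\textbf{Step 3: Bounding $Q$.}
Let $z_1=\frac32\Delta_1$, and $z_i=\frac3{2\bar p}\Delta_i$ for $i\ge2$. Then $|z_1|\le3/4$ and $z_i\le3/4+o(1)$. Fix a smooth convex function $g$ with $g(x)=x_+$ for $|x|\ge0.05$. It is nondecreasing and satisfies $g(x)\ge x_+$.

Since $g(z_i-0.9)=0$ for every $i$, Lemma~\ref{lem:tail}(2) gives
\[
\E[Z;B=1,A^c]\le0.9\beta+O(S^2).
\]
Write $Z_-=(-Z)_+$. The same lemma, applied conditionally on $A_1$, gives
\[
\E[Z_-;B=0,A_1]\le(1-\delta/5)a_1+\pi_1\sum_{i\ge2}\E g(-z_i-1+\delta/5)+O(S^2).
\]
For $j\ge2$ we have $\E[Z_-;B=0,A_j]\le a_j/4+\pi_j\E Z^2$. So Lemma~\ref{lem:compare}(3) yields
\begin{equation}\label{eq:test}
\sum_i\E[\Delta_iz_i]-\pi_1\sum_{i\ge2}\E g(-z_i-1+\delta/5)\le(1-\delta/5)a_1+\frac{a_*}4+0.9\beta+O(\eps S).
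\end{equation}

We compare the left side with $Q$ pointwise. For $i\ge2$, put $x=-\Delta_i/\bar p$ on $A_i^c$. Then $-1\le x\le p/\bar p$, so $2\delta\le1-x$ and $-z_i-1+\delta/5\le1.4x-0.9$. By~\eqref{eq:smooth},
\[
D(f_i,m_i)/\Phi(1)=x^2\big(1+O(\rho(1-x)+\eps)\big).
\]
We also have
\[
\tfrac12x^2-g(1.4x-0.9)\ge\tfrac14x^2(1-x)\qquad(-1\le x\le1).
\]
This is clear when $1.4x-0.9\le-0.05$. When $1.4x-0.9\ge0.05$, the left side equals $\frac12(1-x)(1.8-x)$. In between, $g\le0.05\le x^2/4$.

Since $\pi_1\le\bar p+O(\eps)$, it follows that
\[
\Delta_iz_i-\pi_1g(-z_i-1+\delta/5)-\frac{\bar p\,D(f_i,m_i)}{\Phi(1)}\ge\bar px^2\Big(\frac{1-x}5-O(\eps)\Big)\ge\Big(\frac\delta5-O(\eps)\Big)\Delta_i^2 .
\]
For the first coordinate, $\Delta_1z_1=\frac32\Delta_1^2$. So the left side of~\eqref{eq:test} is at least $Q+(\delta/5-O(\eps))S$. Substituting in~\eqref{eq:dictF} gives
\[
\bar pF\le\big(O(\eps)-\delta/6\big)(a_1+S).
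\]
As $B$ is not dominated, $F>0$. We conclude that
\begin{equation}\label{eq:left}
\delta=O(\eps)\qquad\text{and}\qquad 0<F=O(\eps^2).
\end{equation}

\bigskip\noindent\textbf{Step 4: Changing the Mean.}
We remove the remaining excess by lowering the mean of the OR. Measure information in units of $\rho^2/2$. Then $N_q(t)$ is smooth in $(q,t,\rho)$ and equals $(\bar q/q)(e^t-1)$ at $\rho=0$. Define
\[
H(q)=N_q(\ln(1/\bar q)),\qquad s(q)=N_q'(\ln(1/\bar q)),\qquad r(q)=s(q)/N_q'(0).
\]
The dictatorship value $H(q)$ is symmetric about $1/2$ and is constant when $\rho=0$. Hence $H(q)=H(\frac12)+O(\rho(q-\frac12)^2)$. Also $r(q)=1/\bar q$ when $\rho=0$, so $r'\ge1$ near $1/2$ for small $\rho$.

Put $U=\sum_{i\ge2}I_i=O(\eps)$ and $V(q)=H(q)-I_1$. Since $\Phi''\asymp1$, we have $V(p)\asymp\E[f_1\bar f_1]=\eps$. Let $F(q)=\sum_iN_q^{-1}(I_i)-\ln(1/\bar q)$. For $q$ near $1/2$ with $0\le V(q)\le2V(p)$, expanding $N_q^{-1}$ at the two ends of its domain gives
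\[
s(q)F(q)=r(q)U-V(q)+O(\eps^2),
\]
uniformly in $q$. At $q=p$, \eqref{eq:left} shows that $r(p)U=V(p)+O(\eps^2)$. In particular $U\gtrsim\eps$.

Now take $q=p-C\eps$, with $C$ a large constant. Then $V(q)-V(p)=O(\rho(\delta+C\eps)^2)=o(\eps^2)$. Therefore
\[
s(q)F(q)\le-C\eps U+O(\eps^2),
\]
where the implied constant does not depend on $C$. For large $C$ the right side is negative, so an OR of mean $q$ dominates $B$. This contradiction proves the theorem. \qed

\section{Optimality of OR in the Low Noise Regime}\label{sec:low}

Put $J(u)=\ln u\,\ln\bar u$, with $J(0)=J(1)=0$. This is the limiting value of $\sum_iI(B;X_i)$ for an OR of mean $u$ whose inputs are all rare. Define a measure $\nu$ on $[0,1]$ by
\[
\nu(E)=\sum_i\E[d(f_i\|p);\,f_i\in E].
\]
The following lemma plays the role that the FKN theorem played in high noise.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that $p\to p_*\in(0,1)$, $\max_iW_i\to0$ and $\liminf\sum_iI(B;X_i)\ge J(p_*)$. Then, along a subsequence, $\nu$ converges weakly to a point mass of size $J(p_*)$ at $0$ or at $1$.
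\end{lemma}

\subsection{Proof of Theorem~\ref{thm:low}}

Take counterexamples with $\rho\to1$, $\max_iI_i\to0$ and $p\to p_*$. Both $B$ and $1-B$ have nonnegative excess, and neither is an OR of events. Put $\ell=\ln(1/p_*)$.

\bigskip\noindent\textbf{Step 1: Reduction to Near-ORs.}
Pinsker's inequality gives $\max_iW_i\to0$. Also $\max_it_i\to0$, and $N'(t)=\ell+o(1)$ for $t=o(1)$. So $F\ge0$ implies
\[
\sum_iI(B;X_i)\ge\sum_iI_i\ge J(p_*)-o(1).
\]
By Lemma~\ref{lem:rigid}, after complementing $B$ if necessary, we may assume that $\nu$ converges to the mass $J(p_*)$ at $1$.

Let $G=\ell/\bar p_*$ and $C_0=G+\ln(1/\bar p_*)/p_*$. The function $d(\cdot\|p_*)$ has infinite slope at $1$. We can therefore fix a common threshold $\theta\in(p_*,1)$ such that eventually $M_i\ge G+C_0+2$. The convergence of $\nu$ gives
\[
\sum_i\pi_i\to\ln(1/\bar p_*),\qquad a\to0,\qquad S:=\sum_i\E\Delta_i^2\le\tfrac12\nu([0,\theta])\to0 .
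\]
Since $\max_i\pi_i\to0$, we get $\prob(A^c)\to\bar p_*$, and so $\beta\to0$. Lemma~\ref{lem:compare} now yields
\begin{equation}\label{eq:lowF}
\ell F\le(1+o(1))P-(C_0+2)a-G\beta+o(a+\beta).
\end{equation}

\bigskip\noindent\textbf{Step 2: Bounding $P$.}
By strict convexity, $4\gamma:=G-d(\theta\|p_*)/(\theta-p_*)$ lies in $(0,G)$. On $A_i^c$ put $\zeta_i=D(f_i,m_i)/\Delta_i+\gamma\Delta_i$, and let $z_i=(\zeta_i-\E[\zeta_i\mid A_i^c])\one_{A_i^c}$. We have $|\zeta_i|\lesssim|\Delta_i|$, so the centering constants are $o(1)$ and $\E Z^2=O(S)$. Monotonicity of $D(v,m_i)/(v-m_i)$ gives, eventually, $-C_0\le z_i\le G-2\gamma$.

Apply Lemma~\ref{lem:tail}(1) to $Z$ with $T=G-\gamma$, and to $-Z$ with $T=C_0+1$. By Lemma~\ref{lem:compare}(3),
\[
P+\gamma S\le(G-\gamma)\beta+(C_0+1)a+O(S^2).
\]
The term $\gamma S$ absorbs the error. Then~\eqref{eq:lowF} gives $\ell F\le-a-\gamma\beta+o(a+\beta)<0$, a contradiction. \qed

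\subsection{Proof of Corollary~\ref{cor:equal}}

An OR with equal $t_i$ attains the right side, and every OR of mean $q$ has some $t_i\le\frac1n\ln(1/\bar q)$. The high noise case therefore follows from Theorem~\ref{thm:high}.

In low noise, suppose that some $B$ does better. Replacing $X_i$ by an independently erased copy multiplies $I_i$ by the probability of no erasure. So we may assume that all $I_i$ equal their minimum, which is at most $(\ln2)/n$ by~\eqref{eq:basic}. As $n\to\infty$ and $\rho\to1$, we have $nN_{1/2}((\ln2)/n)\to(\ln2)^2>0.4$. For small $c$ this forces $h(p)>0.4$, and hence $p\in[0.1,0.9]$. Theorem~\ref{thm:low} now gives a contradiction. \qed

\section{Potential Applications}\label{sec:app}

\subsection{Group Testing and Fingerprinting}
When items are decoded separately, the number of tests needed is governed by the information $I(B;X_1)$ between a test outcome and one defective item~\cite{SC,Laa}. Corollary~\ref{cor:equal} with $\rho=1$ compares all symmetric binary test rules at once. Above an absolute number of defectives, the classical OR test with its best inclusion probability maximizes this quantity exactly.

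\subsection{Independent Private Signals}
With $\rho=1$, Theorem~\ref{thm:low} determines which sufficiently small amounts of information about a binary state can be given to agents whose signals must be independent, as in~\cite{HST}. In the efficient schemes, each signal either reveals one fixed value of the state or reports that it has not done so.

\section{Conclusion}

In high noise, the coordinate-wise information region is generated by OR functions, with the dictatorship as one corner. The same functions are exactly optimal in low noise when the shares are small and the mean is bounded away from $0$ and $1$. A natural next step towards Conjecture~\ref{conj} is to extend Corollary~\ref{cor:level1} to all $p\le1/2$.

\begin{thebibliography}{99}
\bibitem{AK} R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. \emph{Acta Math. Acad. Sci. Hungar.} 32 (1978).
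\bibitem{Bob} S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25 (1997).
\bibitem{Chen} Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair and D. P. Woodruff. A proof of the most informative Boolean function conjecture. arXiv:2609.24931.
\bibitem{CK} T. A. Courtade and G. R. Kumar. Which Boolean functions maximize mutual information on noisy inputs? \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{Fil} Y. Filmus. Friedgut--Kalai--Naor theorem for slices of the Boolean cube. \emph{Chicago J. Theoret. Comput. Sci.} (2016).
\bibitem{FKN} E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. in Appl. Math.} 29 (2002).
\bibitem{HST} K. He, F. Sandomirskiy and O. Tamuz. Private private information. arXiv:2112.14356.
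\bibitem{JW} A. Javanmard and D. P. Woodruff. Progress on the Courtade-Kumar conjecture: optimal high-noise entropy bounds and generalized coordinate-wise mutual information. arXiv:2601.09679.
\bibitem{JOW} J. Jendrej, K. Oleszkiewicz and J. O. Wojtaszczyk. On some extensions of the FKN theorem. \emph{Theory of Computing} 11 (2015).
\bibitem{KS} D. Kramer and M. Saglam. On the most informative Boolean function under noise. arXiv:2611.05430.
\bibitem{KT} V. K. Ky and T. Tran. Dictators are most informative. arXiv:2609.24184.
\bibitem{Laa} T. Laarhoven. Asymptotics of fingerprinting and group testing: tight bounds from channel capacities. arXiv:1404.2576.
\bibitem{MB} H. Mahdavifar and A. Beirami. The most informative bit and beyond: a proof of the Courtade--Kumar conjecture and multibit extensions. arXiv:2609.26444.
\bibitem{Sam} A. Samorodnitsky. On the entropy of a noisy function. \emph{IEEE Trans. Inform. Theory} 62 (2016).
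\bibitem{SC} J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. arXiv:1710.08704.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:compare}}

For part 1, convexity gives $\Phi(f_i)\le\Phi(1)-M_i\bar f_i$ on $A_i$, and $\E[\bar f_i;A_i]=a_i$. The event $A_i^c$ contributes $\bar\pi_i\Phi(m_i)+P_i$ to $I_i$. With $s_i=1-\bar pe^{\tau_i}$, we have $s_i\le s_i+a_i/\bar\pi_i=m_i\le p$. Since $\Phi$ decreases to the left of $p$, it follows that $\Phi(m_i)\le\Phi(s_i)$. Adding the two contributions proves the bound.

Part 2 follows from $e^{-\sum_i\tau_i}=\prob(A^c)\ge\bar p+\beta-a$.

For part 3, independence gives $\E[z_i\one_{A^c}]=0$, and hence $\E[z_i\one_A]=0$. Therefore $\sum_i\E[f_iz_i]=\E[(B-\one_A)Z]$, which is the stated identity. If $z_j$ vanishes on $A_j$, then $Z$ agrees on $A_j$ with $Z-z_j$, which is independent of $A_j$. \qed

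\subsection{Proof of Lemma~\ref{lem:tail}}

Let $Z_i=z_1+\dots+z_i$. For part 1, put $b=T-\gamma/2$ and $g(x)=\mathsf e((x-b)_+)$. Then $g(0)=0$ and $g(x)\ge\frac\gamma2(x-T)_+$. Since $g''(x)=e^{x-b}\one_{x>b}$, for $z\le T-\gamma$ we have
\[
g(y+z)-g(y)-zg'(y)\le e^{y-b}\,\mathsf e(z)\,\one_{y>\gamma/2}\le C'_\gamma e^{-T}\,\mathsf e(y)\,\mathsf e(z).
\]
Here we assume $\gamma\le1$, as we may by decreasing $\gamma$. Apply this with $y=Z_{i-1}$ and $z=z_i$, and sum over $i$. The result follows because $\E\,\mathsf e(Z_{i-1})\le e^\Sigma-1\le2\Sigma$.

For part 2, let $y$ and $z$ be independent and centered. Taylor's formula in each variable gives
\[
\E[g(y+z)-g(y)-g(z)]=\E\Big[y^2z^2\int_0^1\!\!\int_0^1\bar s\,\bar t\,g^{(4)}(sy+tz)\,ds\,dt\Big]\le\tfrac14\|g^{(4)}\|_\infty\E y^2\,\E z^2 .
\]
Again take $y=Z_{i-1}$ and $z=z_i$, and sum. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

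$\bullet$ \textbf{A kernel inequality.}
Let $R=J-h$. Direct differentiation gives
\[
R''(s)=\frac{\ln(1/\bar s)-s}{s^2}+\frac{\ln(1/s)-\bar s}{\bar s^2}=\int_0^1\Big(\frac x{1-xs}+\frac x{1-x\bar s}\Big)dx .
\]
Thus $R''\ge1$, and $s^2R''(s)$ increases strictly from $0$ to $\infty$. By convexity and symmetry, $h-J\le\ln2-(\ln2)^2<2/9$.

For $u\in(0,1)$ and $v,w\in[0,1]$, define
\begin{gather*}
r_u(w)=R(w)-R(u)-R'(u)(w-u),\qquad \xi=1+\frac{(v-u)(w-u)}{u\bar u},\\
\chi(x)=x-1-\ln x,\qquad k_u(v,w)=\frac{J(u)\,\chi(\xi)}{d(v\|u)\,r_u(w)} .
\end{gather*}
After cancelling $(v-u)^2(w-u)^2$, the kernel is a continuous function of $(u,v,w)$ with values in $(0,\infty]$. We claim that
\begin{equation}\label{eq:kernel}
k_u(v,w)\ge1,\quad\text{with equality only at }(v,w)=(0,0)\text{ and }(1,1).
\end{equation}

First let $v=1$. The claim then concerns the sign of $\phi(w)=\ln(1/\bar u)\chi(w/u)-r_u(w)$. Substitution gives $\phi(u)=\phi'(u)=\phi(1)=0$. The function $w^2\phi''(w)=\ln(1/\bar u)-w^2R''(w)$ is strictly decreasing, and its value at $u$ is $u(\bar u+u\ln u)/\bar u^2>0$. So $\phi$ is strictly convex up to a point beyond $u$ and strictly concave afterwards. Hence $\phi>0$ except at $u$ and $1$, and $\phi''(u)>0$. This proves~\eqref{eq:kernel} for $v=1$. The case $v=0$ is symmetric.

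Now fix $w$ and let $\psi(v)=d(v\|u)(k_u(v,w)-1)$. Then $\psi(u)=\psi'(u)=0$ and $\psi(0),\psi(1)\ge0$. For some constant $C>0$ we have $\psi''(v)=C/\xi^2-1/(v\bar v)$, also when $w=u$. So $\psi''$ has the sign of the strictly concave quadratic $Cv\bar v-\xi^2$.

If $\psi''(u)\le0$, then $\psi$ is strictly concave on one whole side of $u$, and so is negative at that endpoint. This is impossible, so $\psi''(u)>0$. Moving from $u$ towards either endpoint, $\psi$ is first strictly convex and then possibly strictly concave. Therefore $\psi>0$ on $(0,1)\setminus\{u\}$, which proves~\eqref{eq:kernel}.

\medskip
$\bullet$ \textbf{A bound for sums.}
For independent bounded random variables $L_i$, put
\[
\Lambda_u(x)=\ln(\bar u+ue^x),\qquad \Gamma(u)=\sum_i\E\Lambda_u(L_i),\qquad g_i=\Lambda_u'(L_i).
\]
Let $w\in[0,1]$ be a random variable of mean $u$, independent of the $L_i$. Then $\Lambda_w(L_i)-\Lambda_u(L_i)=\ln\xi$, with $\xi$ evaluated at $(g_i,w)$, and $\E\xi=1$. This gives the first of the two identities
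\begin{equation}\label{eq:ident}
\begin{split}
\E\Gamma(w)-\Gamma(u)&=-\frac1{J(u)}\sum_i\E\big[k_u(g_i,w)\,d(g_i\|u)\,r_u(w)\big],\\
\E[J(w)+d(w\|u)]&=J(u)+\E r_u(w).
\end{split}
\end{equation}
The second follows from $\E d(w\|u)=h(u)-\E h(w)$.

We claim that if $\max_i\|L_i\|_2\le\sigma\le4/3$, then every bit $B$ of mean $u$ satisfies
\begin{equation}\label{eq:sum}
\E\Big[B\sum_iL_i\Big]-\Gamma(u)\le J(u)+\frac\sigma3-\frac{\sigma^2}8 .
\end{equation}
We induct on the number of variables, conditioning on one of them as in~\cite{Bob}. The cases $n=0$, $\sigma=0$ and $u\in\{0,1\}$ are trivial. Write $L_i=\sigma L_i^0$ with $\|L_i^0\|_2\le1$, and regard the left side as a function $\Theta(\sigma)$. The variational inequality $xv\le\Lambda_u(x)+d(v\|u)$ and~\eqref{eq:basic} give $\Theta\le h(u)<J(u)+2/9$. So~\eqref{eq:sum} holds at both ends of $[0,4/3]$.

If it fails somewhere, take the $\sigma$ at which it fails by the most. There $\Theta'(\sigma)=1/3-\sigma/4$. Since $d(\Lambda_u'(x)\|u)=x\Lambda_u'(x)-\Lambda_u(x)$, we obtain
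\[
\sum_i\E d(g_i\|u)=\Theta-\sigma\Theta'>J(u)+\sigma^2/8 .
\]
Each summand is at most $\sigma^2/8$, because $\Lambda_u''\le1/4$. Hence $\sum_{i<n}\E d(g_i\|u)>J(u)$.

Let $w=\E[B\mid L_n]$, and let $\Gamma_-$ be formed from the first $n-1$ variables. The induction hypothesis, applied conditionally on $L_n$, and the variational inequality give
\[
\Theta\le\E\Gamma_-(w)-\Gamma_-(u)+\E[J(w)+d(w\|u)]+\frac\sigma3-\frac{\sigma^2}8 .
\]
By~\eqref{eq:kernel} and~\eqref{eq:ident}, $\E\Gamma_-(w)-\Gamma_-(u)\le-\E r_u(w)$. So~\eqref{eq:sum} holds at this $\sigma$ after all, which completes the induction.

\medskip
$\bullet$ \textbf{Rigidity.}
The mass of $\nu$ is at most $\ln2$, so we may assume $\nu\to\nu_*$ weakly. The limit has mass at least $J(p_*)$. Suppose that it is neither of the two stated point masses. By~\eqref{eq:kernel},
\[
\int\min\{k_{p_*}(v,w),2\}\,\nu_*(dv)>J(p_*)\qquad\text{for every }w\in[0,1].
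\]

Let $\tau=\max_iW_i^{1/4}\to0$, $g_i=\bar\tau f_i+\tau p$ and $L_i=\ln(g_i/p)-\ln(\bar g_i/\bar p)$. Then $g_i=\Lambda_p'(L_i)$. Since $g_i\bar g_i\ge\tau p\bar p$, we have $\|L_i\|_2\le\tau/(p\bar p)$. Concavity of the logarithm gives
\begin{equation}\label{eq:dual}
\E[BL_i-\Lambda_p(L_i)]=\E\Big[f_i\ln\frac{g_i}p+\bar f_i\ln\frac{\bar g_i}{\bar p}\Big]\ge\bar\tau\,I(B;X_i).
\end{equation}
Both $g_i-f_i\to0$ and $d(g_i\|p)/d(f_i\|p)\to1$ hold uniformly. By uniform continuity, there is $\kappa\in(0,J(p_*)/3)$ such that eventually
\[
\sum_i\E\big[\min\{k_p(g_i,w),2\}\,d(g_i\|p)\big]\ge J(p)+5\kappa\qquad\text{for every }w\in[0,1].
\]

Since $\max_iI(B;X_i)\to0$, we can choose a set $T$ of coordinates with $\sum_{i\in T}I(B;X_i)\in[\kappa,2\kappa]$. Omitting $T$ from the last sum leaves at least $J(p)+\kappa$. Put $w=\E[B\mid X_T]$. Independence gives $\E d(w\|p)\ge\sum_{i\in T}I(B;X_i)\ge\kappa$.

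Apply~\eqref{eq:sum} to the coordinates outside $T$, conditionally on $X_T$. Together with~\eqref{eq:ident} and~\eqref{eq:dual}, this yields
\[
\bar\tau\sum_iI(B;X_i)\le J(p)-\frac\kappa{J(p)}\,\E r_p(w)+o(1).
\]
But $R''\ge1$ gives $\E r_p(w)\ge\frac12\Var(w)\ge\frac12p\bar p\,\E d(w\|p)\ge\frac12p\bar p\kappa$. This contradicts the assumption that $\liminf\sum_iI(B;X_i)\ge J(p_*)$. \qed

\end{document}
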